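\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage{algorithm,algpseudocode}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\sgn}{\operatorname{sgn}}
\renewcommand\epsilon\varepsilon
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\begin{document}
\title{Minimum Bases with Applications to the Identifiability of\\ Recurrent and Implicit Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when two $\tanh$ networks with feedback compute the same input--output map, with no genericity assumption on the weights. We view a network as a graph labelled on the monoid of causal linear filters. This covers recurrent networks in discrete and continuous time, deep equilibrium models, and deep convolutional and state-space models. Two networks started at rest are equivalent if and only if their minimum bases, without the neurons that do not reach an output, coincide up to renumbering, signs and delays. Every network therefore has a unique smallest equivalent, which can be computed in polynomial time. For $\tanh$, this removes the hypothesis on the input matrix under which Albertini and Sontag proved identifiability in 1993, and extends the theorem of Vla\v{c}i\'c and B\"olcskei from acyclic to arbitrary graphs. For arbitrary initial states we prove identifiability under an explicit condition on the weights, and show that the unrestricted equivalence problem is PSPACE-hard.
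\end{abstract}

\section{Introduction and Motivations}

The question of how far the input--output map of a system determines its structure goes back to Kalman~\cite{Kal}, who answered it for linear systems: every realization can be reduced to a smallest one, which is unique up to a change of coordinates. For $\tanh$ networks the question was answered by Sussmann~\cite{Sus} for one hidden layer, by Fefferman~\cite{Fef} for generic deep networks, and by Vla\v{c}i\'c and B\"olcskei~\cite{VlB} for all acyclic networks (see~\cite{Far,GrT} for recent developments). The answer says which features of the weights are dictated by the function that was learned, and how far a network can be compressed without loss.

For networks with feedback the problem has remained open. Albertini and Sontag~\cite{AlS1,AlS2,SonS} proved that recurrent networks are determined up to a signed permutation of the neurons, provided that they are observable (or fully connected) and that the rows of their input matrices are non-zero and pairwise distinct up to sign. Their results cover many activations. However, the last hypothesis requires every neuron to be wired directly to the input, so it fails for \emph{all} weights in a stacked network or in a reservoir with sparse input. Later work provides sufficient conditions for minimality~\cite{DeP,GDHP}, or canonical realizations that are abstract state-space systems rather than networks~\cite{GrO}. Boyd and Chua~\cite{BoC} proved uniqueness for linear filters interconnected with a single nonlinearity. We know of no necessary and sufficient condition for the equivalence or the minimality of recurrent $\tanh$ networks, nor of an identifiability theorem for deep equilibrium models~\cite{BKK}. For recurrent ReLU language models, equivalence and minimization are undecidable~\cite{CGMMK}.

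Cycles create two difficulties. The first is that redundancy stops being local: a network may collapse to a single neuron although no two of its neurons have the same incoming weights (Example~\ref{ex:nonlocal}). The second is that the proofs for acyclic networks locate complex singularities one layer after the other, and a cycle has no first layer.

\smallskip
In this paper we solve the problem by means of the $M$-fibrations of Boldi, Velarde and Makse~\cite{BVM}, which extend graph fibrations~\cite{BoV}. Their idea is to label arcs on a commutative monoid and to identify the nodes that receive the same \emph{total} label from every class; this yields a unique minimum base. We take the monoid of causal linear filters, and adapt their construction to signs (as in the study of antisynchrony~\cite{AgD}) and to delays (as in the retiming of circuits~\cite{LeS}). It is classical that quotients of this kind preserve the dynamics~\cite{BoV,GoS}. Our contribution is the converse: \emph{fibrations account for every linear relation between the neurons} (Theorem~\ref{thm:relations}). The induction on layers is replaced by a count of transcendence degrees, based on a theorem of Ax~\cite{Ax}. The characterization of equivalence and minimality follows (Theorem~\ref{thm:main}).

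As an application, we show that the standard recurrent and equilibrium models all have the same notion of equivalence, and that almost every recurrent network on a given wiring diagram is identifiable from any initial state.

\section{Notations and Preliminaries}\label{sec:notations}

\paragraph{$M$-fibrations.} Consider a graph whose arcs are labelled on a commutative monoid $M$, and let $W_{ij}$ be the total label from $j$ to $i$. A partition of the nodes is \emph{$M$-equitable}~\cite{BVM} if two nodes of the same part receive the same total label from each part. If $P$ is the $0/1$ matrix of the partition, this means that $WP=P\bar W$ for some $\bar W$. The projection onto the graph of $\bar W$ is then an \emph{$M$-fibration}.

\paragraph{Filters.} We treat two kinds of time in parallel.
\begin{itemize}
\item In \emph{discrete time}, signals are sequences that vanish for $t\le0$, and $q$ is the delay $(qw)(t)=w(t-1)$. We let $M=\RR[[q]]$ and $\Gamma=\{\pm q^k:k\in\ZZ\}$.
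\item In \emph{continuous time}, signals are piecewise continuous and right-continuous, and $(qw)(t)=\int_0^tw$. We let $M$ be the set of real rational functions of $q$ with no pole at $0$ (the proper transfer functions), and $\Gamma=\{\pm1\}$.
\end{itemize}
The elements of $M$ are \emph{filters}, those of $\Gamma$ are \emph{gains}, and $\sgn(\pm q^k)=\pm1$. We write $\lambda(0)$ for the constant term of a filter $\lambda$. In both cases $M$ is a ring in which every non-zero element is a power of $q$ times a unit, so its field of fractions is $K=M[q^{-1}]$. Elements of $K^n$ are row vectors, and $e_1,\dots,e_n$ is the standard basis.

In continuous time every matrix $\Lambda$ over $M$ has a \emph{realization}: there are real matrices $A,B,F$ with $\Lambda=\Lambda(0)+\sum_{k\ge0}q^{k+1}FA^kB$. Then $\Lambda w=F\xi+\Lambda(0)w$, where $\dot\xi=A\xi+Bw$ and $\xi(0)=0$.

\paragraph{Two classical results.} The first is the power-series form of Schanuel's conjecture. The second combines the Hermann--Nagano theorem with Krener's theorem.

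\begin{theorem}[Ax~\cite{Ax}]\label{thm:ax}
If $u_1,\dots,u_r\in\tau\CC[[\tau]]$ are linearly independent over $\QQ$, then $\CC(\tau,u_1,\dots,u_r,e^{u_1},\dots,e^{u_r})$ has transcendence degree at least $r$ over $\CC(\tau)$.
\end{theorem}

\begin{theorem}[see~{\cite[Chapters 2 and 3]{Jur}}]\label{thm:orbit}
Consider a family of analytic vector fields on an open subset of $\RR^d$. Let $O$ be the \emph{orbit} of a point $\xi_0$, that is, the set of points reached from $\xi_0$ by following finitely many of the fields forwards or backwards. Then $O$ is a connected, injectively immersed analytic submanifold, and all the fields are tangent to it. For every $\epsilon>0$, the points reached by moving only forwards, for a total time less than $\epsilon$, form a set with non-empty interior in $O$.
\end{theorem}

\section{Networks and their fibrations}

\begin{definition}[Network]
A \emph{network} with $n$ neurons, $m$ inputs and $p$ outputs is a tuple $G=(a,W,U,C,D)$, where $a\in\RR^n$ and $W,U,C,D$ are matrices over $M$ of sizes $n\times n$, $n\times m$, $p\times n$, $p\times m$. Its signals obey
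\begin{equation}\label{eq:net}
z=Wh+Ux,\qquad h_i=\sigma_{a_i}(z_i),\qquad y=Ch+Dx,
\end{equation}
where $\sigma_\alpha(z)=\tanh(\alpha+z)-\tanh\alpha$. We require that $I-W(0)\Delta$ be invertible, where $\Delta=\operatorname{diag}(\tanh'(a_i))$.
\end{definition}

The non-zero entries of the four matrices are the labelled \emph{arcs} of $G$. The network starts \emph{at rest}: $a$ lists the resting pre-activations, and all signals are deviations from their resting values. We call $G$ \emph{explicit} if the arcs with $W_{ij}(0)\ne0$ form no cycle; invertibility is then automatic.

By the implicit function theorem (applied, in continuous time, to a realization), \eqref{eq:net} has a unique small solution for small inputs. In discrete time, $z(t)$, $h(t)$ and $y(t)$ are germs at $0$ of analytic functions of $x(1),\dots,x(t)$. In continuous time they are defined for piecewise constant inputs with $|x|<\epsilon$ and for $t<\epsilon$, for some $\epsilon>0$. Equalities between signals are meant to hold for all inputs, in this local sense. For explicit networks the solution is global, and local equalities extend to all inputs by analyticity. Since $q$ acts injectively, so does every non-zero filter; hence equalities with coefficients in $K$ make sense.

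Two networks with the same kind of time and the same inputs and outputs are \emph{equivalent} if they have the same output $y$.

\begin{example}\label{ex:models}
An \emph{Elman network} is given by $s(t)=\tanh(W_0s(t-1)+U_0x(t)+b)$, with real matrices and output $C_0s(t)+Dx(t)$. Start it at a fixed point $s^*=\tanh(W_0s^*+b)$. With $a=W_0s^*+b$ and $h=s-s^*$ we obtain the network $(a,qW_0,U_0,C_0,D)$, and the bias is recovered as $b=a-W_0\tanh a$. In the same way, each model below is a network $(a,\kappa W_0,U_0,\kappa'C_0,D)$.
\begin{center}
\begin{tabular}{llcc}
\toprule
model & equation & $\kappa$ & $\kappa'$\\
\midrule
equilibrium, or feedforward & $s=\tanh(W_0s+U_0x+b)$ & $1$ & $1$\\
Elman & as above & $q$ & $1$\\
Albertini--Sontag ($a=0$) & $\dot s=\tanh(W_0s+U_0x)$ & $q$ & $q$\\
firing rate & $\dot s=-s+\tanh(W_0s+U_0x+b)$ & $\frac q{1+q}$ & $\frac q{1+q}$\\
\bottomrule
\end{tabular}
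\end{center}
Other labels give stacked and leaky recurrent networks, temporal convolutions, deep state-space models with time-invariant linear layers, and neural ODEs with inputs and deep vector fields. Logistic neurons reduce to $\tanh$ neurons by rescaling.
\end{example}

Since $\tanh$ is odd and $\sigma_\alpha(0)=0$, every gain $\gamma\in\Gamma\cap M$ satisfies
\begin{equation}\label{eq:commute}
\sigma_{\sgn(\gamma)\alpha}(\gamma z)=\gamma\,\sigma_\alpha(z).
\end{equation}
We therefore allow a fibration to attach a gain to each neuron, or to send it to zero.

\begin{definition}[Fibration]
A \emph{fibration} from $G$ to a network $\bar G$ with $\bar n$ neurons is an $n\times\bar n$ matrix $P$ over $\Gamma\cup\{0\}$, with at most one non-zero entry in each row and at least one in each column, such that $a_i=\sgn(P_{ij})\bar a_j$ whenever $P_{ij}\ne0$, and
\[
WP=P\bar W,\qquad U=P\bar U,\qquad CP=\bar C,\qquad D=\bar D.
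\]
It is an \emph{isomorphism} if $n=\bar n$.
\end{definition}

An isomorphism renumbers the neurons, changes their signs and, in discrete time, moves delays between the incoming and the outgoing arcs of a neuron.

\begin{proposition}\label{prop:lift}
\begin{enumerate}
\item The product of two consecutive fibrations is a fibration.
\item If $P$ is a fibration from $G$ to $\bar G$, then $z=P\bar z$ and $h=P\bar h$, and the two networks are equivalent.
\end{enumerate}
\end{proposition}
\begin{proof}
The first item is immediate. For the second, choose $k\ge0$ such that $q^kP$ has entries in $M$ (in continuous time, $k=0$). By~\eqref{eq:commute} and the definition of fibration, $(q^kP\bar z,q^kP\bar h)$ solves the equations of $G$ for the input $q^kx$. So does $(q^kz,q^kh)$. By uniqueness $z=P\bar z$ and $h=P\bar h$, whence $y=CP\bar h+Dx=\bar y$.
\end{proof}

\section{Minimum base and core of a network}\label{sec:core}

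This section adapts the construction of~\cite[Section 4]{BVM}. It is convenient to describe a partition by the linear relations that it imposes.

\begin{definition}[Equitable gain partition]
A vector of $K^n$ is \emph{elementary} if it is $e_i$, or $e_i-\gamma e_j$ with $i\ne j$, $\gamma\in\Gamma$ and $a_i=\sgn(\gamma)a_j$. A \emph{gain partition} is a subspace $N\subseteq K^n$ spanned by elementary vectors. It is \emph{equitable} if $NU=0$ and $NW\subseteq N$.
\end{definition}

Call a neuron $i$ \emph{silent} if $e_i\in N$. The other neurons fall into \emph{parts}: $i$ and $j$ are in the same part if $i=j$ or $N$ contains an elementary vector $e_i-\gamma e_j$, in which case $\gamma$ is unique. In each part choose a \emph{representative} $r$ such that every member $i$ satisfies $e_i\equiv\gamma_ie_r\pmod N$ with $\gamma_i\in M$; it suffices to take a member with least exponent. The \emph{matrix of $N$} is the matrix $P$ that has one column for each part, with entry $\gamma_i$ in the row of each member $i$ and zeros elsewhere. If $Q$ is the $0/1$ matrix that selects the rows of the representatives, then
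\[
N=\{c:cP=0\},\qquad QP=I.
\]

\begin{proposition}\label{prop:quot}
\begin{enumerate}
\item If $P$ is a fibration, then $\{c:cP=0\}$ is an equitable gain partition.
\item If $N$ is an equitable gain partition, then $G/N=(Qa,QWP,QU,CP,D)$ is a network, and the matrix $P$ of $N$ is a fibration from $G$ to $G/N$.
\end{enumerate}
\end{proposition}
\begin{proof}
1. The subspace is spanned by the $e_i$ corresponding to zero rows of $P$, and by the vectors $e_i-P_{ik}P_{jk}^{-1}e_j$ with $i\neq j$ and $P_{ik},P_{jk}\ne0$. These are elementary. If $cP=0$, then $cU=cP\bar U=0$ and $cWP=cP\bar W=0$.

2. The rows of $I-PQ$ lie in $N$. Hence $(I-PQ)U=0$ and $(I-PQ)WP=0$, which are the required equations. Since $\tanh'$ is even, $\Delta P=P\bar\Delta$, and so
\[
(I-W(0)\Delta)P(0)=P(0)(I-\bar W(0)\bar\Delta).
\]
The left-hand side is injective because $QP(0)=I$. Thus $I-\bar W(0)\bar\Delta$ is invertible.
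\end{proof}

\begin{lemma}\label{lem:coarsest}
Let $N_0=K^n$, and let $N_{r+1}$ be spanned by the elementary vectors $g$ with $gU=0$ and $gW\in N_r$. Then $N_G=N_n$ is an equitable gain partition, and it contains all the others.
\end{lemma}
\begin{proof}
The map $N_r\mapsto N_{r+1}$ is monotone and $N_1\subseteq N_0$. The sequence therefore decreases, and by dimension it is constant from index $n$ on. The equality $N_{n+1}=N_n$ shows that $N_n$ is equitable. If $N$ is equitable and $N\subseteq N_r$, then its elementary generators lie in $N_{r+1}$. By induction $N\subseteq N_n$.
\end{proof}

A neuron is \emph{visible} if a path leads from it to an output. No arc goes from an invisible neuron to a visible one, so $W$ is block triangular. Deleting the invisible neurons thus leaves a network, in which all remaining signals are unchanged.

\begin{definition}[Minimum base and core]
The \emph{minimum base} of $G$ is $\hat G=G/N_G$. The \emph{core} of $G$ is obtained from $\hat G$ by deleting its invisible neurons. A network is \emph{prime} if $N_G=0$, and \emph{reduced} if it is prime and all its neurons are visible.
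\end{definition}

\begin{algorithm}[t]
\caption{Core of a network}\label{alg:core}
\begin{algorithmic}[1]
\State $P\gets$ the matrix with $n$ rows and no columns \Comment{all neurons are silent}
\For{$r=1,\dots,n$}
\State for every neuron $i$, let its \emph{signature} $\mathbf w_i$ be the $i$-th row of $(U\mid WP)$
\State declare $i$ silent if $\mathbf w_i=0$
\State group non-silent $i,j$ if $\mathbf w_i=\gamma\mathbf w_j$ and $a_i=\sgn(\gamma)a_j$ for some $\gamma\in\Gamma$
\State $P\gets$ the matrix of this gain partition \Comment{which is $N_r$}
\EndFor
\State \Return the visible part of $(Qa,QWP,QU,CP,D)$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:core}
The core of $G$ is reduced and equivalent to $G$. If the labels are rational functions, given by their lists of coefficients, Algorithm~\ref{alg:core} computes the core with polynomially many arithmetic operations and equality tests. It runs in polynomial time if these coefficients and the $a_i$ are rational.
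\end{proposition}
\begin{proof}
Equivalence follows from Proposition~\ref{prop:lift}. If $\hat G$ were not prime, composing two fibrations would give an equitable gain partition of $G$ of larger dimension than $N_G$. An equitable gain partition of the core, padded with zeros, is one of $\hat G$; so the core is prime as well.

For the cost, let $\delta$ bound the degrees of the numerators and denominators of the labels. An entry of a signature is a sum of at most $n$ labels multiplied by gains. If the exponents in $P$ are at most $e$, such an entry has a numerator of degree at most $e+n\delta$ and a denominator that does not vanish at $0$. The new exponents are differences of orders of vanishing at $0$ of such entries, so they are at most $e+n\delta$. Hence all exponents stay below $n^2\delta+1$. Signatures are always recomputed from the original labels, so their coefficients have polynomial size.
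\end{proof}

\begin{example}\label{ex:nonlocal}
Consider the Elman network with $a=0$, $U_0=(1,1,1)^\top$, $C_0=(1,0,0)$ and
\[
W_0=\begin{pmatrix}1&2&0\\0&0&3\\4&-1&0\end{pmatrix}.
\]
All neurons are visible and no two rows agree up to sign, so the reductions of the acyclic theory do not apply. Nevertheless all rows sum to $3$, and the core is one neuron with a loop labelled $3q$.

On the other hand, the network $z_1=x$, $z_2=2x$, $z_3=q(2h_1-h_2)$, $y=h_3$, with $a=0$, is reduced. It violates the hypothesis of Albertini and Sontag, and its linearization is identically zero.
\end{example}

\section{Linear relations between neurons}\label{sec:relations}

The following lemma is the source of all our independence statements. It assumes no ordering of the functions $f_i$, so each of them may depend on all the others.

\begin{lemma}\label{lem:key}
Let $f_1,\dots,f_n$ be real analytic germs at the origin of a finite-dimensional real vector space. Suppose that each $f_i$ is an affine function plus a real linear combination of $\tanh f_1,\dots,\tanh f_n$. If $\ell$ is linear, $c\in\RR^n$ and $\ell+\sum_ic_i\tanh f_i$ is constant, then $\ell=0$ and
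\begin{equation}\label{eq:classsum}
\sum_{j:\,f_j=f_i}c_j-\sum_{j:\,f_j=-f_i}c_j=0\qquad\text{for every non-constant }f_i.
\end{equation}
Equivalently, $\ell=0$ and $c$ lies in the span of the vectors $e_i$ with $f_i$ constant and $e_i\mp e_j$ with $i\ne j$ and $f_i=\pm f_j$.
\end{lemma}
\begin{proof}
If all the $f_i$ are constant there is nothing to prove. Otherwise, restrict everything to a line through the origin on which none of the non-zero germs among $\ell$, $f_i-f_i(0)$ and $f_i\pm f_j$ vanishes identically. We may thus assume that there is a single variable $\tau$.

The germs $2(f_i-f_i(0))$ generate a free abelian group. Let $u_1,\dots,u_r$ be a basis of it, and put $T_k=e^{u_k}$. Then
\[
\tanh f_i=1-\frac{2}{1+\beta_iT^{\nu_i}},\qquad \beta_i=e^{2f_i(0)}>0,\quad \nu_i\in\ZZ^r.
\]
The field $\CC(\tau,T_1,\dots,T_r)$ thus contains every $\tanh f_i$. By hypothesis it contains every $f_i$, and hence every $u_k$. By Theorem~\ref{thm:ax}, $T_1,\dots,T_r$ are algebraically independent over $\CC(\tau)$. Our relation is therefore an identity between rational functions of the indeterminates $\tau,T_1,\dots,T_r$. Since $\tau$ occurs only in $\ell$, we get $\ell=0$.

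Drop the constant $f_i$, and merge the terms whose $f_i$ agree up to sign. The new coefficients, which we call $c_i$ again, are the sums in~\eqref{eq:classsum}. Choose $w\in\ZZ^r$ that is not orthogonal to any non-zero vector among the $\nu_i$ and the $\nu_i\pm\nu_j$, and let $\mu_i=\langle\nu_i,w\rangle$. Replacing $(f_i,c_i)$ by $(-f_i,-c_i)$ where necessary, we have $\mu_i>0$, and the pairs $(\mu_i,\beta_i)$ are distinct. The substitution $T_k=S^{w_k}$ shows that
\[
\sum_i\frac{c_i}{1+\beta_iS^{\mu_i}}
\]
is a constant function of $S$. Suppose that some $c_i$ is non-zero, and take one with $\mu_i$ largest. Its term has a pole at the point $S_0$ of modulus $\beta_i^{-1/\mu_i}$ and argument $\pi/\mu_i$. If a term with $\mu_j\le\mu_i$ has a pole at $S_0$, then $S_0^{\mu_j}$ is a negative real number. This forces $\mu_j=\mu_i$, then $\beta_j=\beta_i$, and so $j=i$. The pole cannot cancel, a contradiction.
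\end{proof}

The final step is the pole argument used for shallow networks in~\cite{ASM}; the theorem of Ax reduces an arbitrary graph to that case.

Now fix a network $G$, and let $N^*$ be the span of the elementary vectors $g$ such that $gz=0$. By~\eqref{eq:commute} we have $N^*h=0$.

\begin{lemma}\label{lem:dyn}
If $c\in K^n$, $u\in K^m$ and $ch+ux=0$, then $u=0$ and $c\in N^*$.
\end{lemma}
Multiplying by a power of $q$, we may assume that $c$ and $u$ have entries in $M$.

\begin{proof}[Proof in discrete time]
Let $P,Q$ be the matrices associated with $N^*$. Since $c-cPQ\in N^*$, we may replace $c$ by $cPQ$. So $c$ is supported on the representatives, and we must show that $c=0$ and $u=0$. Write $c_i=\sum_kc_{i,k}q^k$ and $u=\sum_ku_kq^k$.

For each $T$, the germs $a_i+z_i(t)$ with $1\le t\le T$ satisfy the hypothesis of Lemma~\ref{lem:key} in the variables $x(1),\dots,x(T)$. At time $T$ our relation reads
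\[
\sum_i\sum_{k<T}c_{i,k}h_i(T-k)+\sum_{k<T}u_kx(T-k)=0.
\]
The lemma gives $u_k=0$ for $k<T$. As $T$ is arbitrary, $u=0$.

We shall use time invariance: setting $x(1)=0$ in $z(t+1)$ and renumbering the variables gives $z(t)$. Suppose that $c_{i,k}\ne0$. Since $i$ is a representative, $z_i\ne0$. So there is a $T_0$ with $z_i(T_0-k)\ne0$, and then $z_i(T-k)\ne0$ for all $T\ge T_0$. For such $T$, let $E_T$ be the set of triples $(j,l,\epsilon)$ with $\epsilon=\pm1$ and
\[
(j,l)\ne(i,k),\qquad c_{j,l}\ne0,\qquad a_i=\epsilon a_j,\qquad z_i(T-k)=\epsilon z_j(T-l).
\]
The set $E_T$ is non-empty by~\eqref{eq:classsum}, and finite because necessarily $l<T$. By time invariance $E_{T+1}\subseteq E_T$. Hence one triple lies in all the $E_T$, and time invariance gives $q^kz_i=\epsilon q^lz_j$.

If $j=i$, then $l\ne k$ and a non-zero filter annihilates $z_i$, which is impossible. If $j\ne i$, then $e_i-\epsilon q^{l-k}e_j\in N^*$, which is impossible because $i$ and $j$ are both representatives.
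\end{proof}

\begin{proof}[Proof in continuous time]
A joint realization of $(W\mid U)$ and $(c\mid u)$ gives
\begin{gather*}
\dot\xi=A\xi+Bh+Ex,\qquad z=F\xi+W(0)h+U(0)x,\\
c=c(0)+\sum_{k\ge0}q^{k+1}HA^kB,\qquad u=u(0)+\sum_{k\ge0}q^{k+1}HA^kE.
\end{gather*}
On a product $\Omega\times X$ of small balls, $z$ and $h$ are analytic functions of $(\xi,x)$. Let $O$ be the orbit of the initial state under the fields $V_x(\xi)=A\xi+Bh(\xi,x)+Ex$, for $x\in X$. The input may jump to any value of $X$ at any moment, so
\begin{equation}\label{eq:onorbit}
H\xi+c(0)h(\xi,x)+u(0)x=0
\end{equation}
for all $x\in X$ and all $\xi$ that are reached in a short time. By Theorem~\ref{thm:orbit} and analyticity, \eqref{eq:onorbit} holds on $O\times X$.

Let $L=\bigcap_{\xi\in O}T_\xi O$. The constant fields with values in $L$ are tangent to $O$, and their flows are translations. Hence, for $\xi\in O$ and small $v\in L$, we have $\xi+v\in O$ and $T_{\xi+v}O=T_\xi O$. In particular,
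\begin{equation}\label{eq:tangent}
V_x(\xi+v)\in T_\xi O.
\end{equation}

For $\xi\in O$, the germs $f_i^\xi(v,x)=a_i+z_i(\xi+v,x)$ on $L\times\RR^m$ satisfy the hypothesis of Lemma~\ref{lem:key}. Consider the finitely many statements ``$f_i^\xi$ is constant'' and ``$f_i^\xi=\pm f_j^\xi$'' with $i\ne j$. Each expresses the vanishing of Taylor coefficients that are analytic in $\xi$. So each holds either on all of $O$ or on a closed, nowhere dense subset of $O$. Let $Z\subseteq\RR^n$ be spanned by the vectors $e_i$ and $e_i\mp e_j$ corresponding to the statements that hold everywhere. Let $Z^\perp$ be the space of columns annihilated by $Z$, and let $O'$ be the dense subset of $O$ on which no other statement holds.

Take $\xi\in O'$ and a row vector $\eta$ that annihilates $T_\xi O$. By~\eqref{eq:tangent}, the function $\eta Av+\eta Ex+\eta Bh(\xi+v,x)$ of $(v,x)$ is constant. Lemma~\ref{lem:key} gives $\eta AL=0$, $\eta E=0$ and $\eta B\in Z$. Thus $AL$, $\operatorname{im}E$ and $BZ^\perp$ lie in $T_\xi O$ for every $\xi\in O'$, and by continuity for every $\xi\in O$. In other words,
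\begin{equation}\label{eq:L}
AL+\operatorname{im}E+BZ^\perp\subseteq L.
\end{equation}
Next, apply Lemma~\ref{lem:key} to~\eqref{eq:onorbit} at the points $\xi+v$, for one $\xi\in O'$. We obtain $HL=0$, $u(0)=0$ and $c(0)\in Z$. With~\eqref{eq:L} this yields $HA^kE=0$ and $HA^kBZ^\perp=0$ for all $k$. Hence
\begin{equation}\label{eq:cZ}
u=0\qquad\text{and}\qquad c\in\operatorname{span}_KZ.
\end{equation}

So far the value of the initial state has played no role. We now use that it is $0$. The statements defining $Z$ hold at $\xi=0$, and $z(0,0)=0$. So every generator $g$ of $Z$ is elementary, and $gz(v,x)=gh(v,x)=0$ for small $(v,x)\in L\times\RR^m$. Then $h(v,x)\in Z^\perp$, and $V_x(v)\in L$ by~\eqref{eq:L}. The trajectories therefore stay in $L$, and $gz=0$ along them. This proves that $Z\subseteq N^*$.
\end{proof}

We can now identify the relations between the neurons with the result of partition refinement.

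\begin{theorem}\label{thm:relations}
Let $G$ be a network, $c\in K^n$ and $u\in K^m$. Then $ch+ux=0$ if and only if $u=0$ and $c\in N_G$.
\end{theorem}
\begin{proof}
If $c\in N_G$ and $P$ is the matrix of $N_G$, then $ch=cP\bar h=0$ by Proposition~\ref{prop:lift}. For the converse, by Lemma~\ref{lem:dyn} it suffices to show that $N^*\subseteq N_G$. If $g$ is elementary and $gz=0$, then $(gW)h+(gU)x=0$. By Lemma~\ref{lem:dyn}, $gU=0$ and $gW\in N^*$. So $N^*$ is equitable, and Lemma~\ref{lem:coarsest} applies.
\end{proof}

\section{Properties of the core: equivalence and minimality}

The \emph{depth} of a network is the supremum of the lengths of the walks through its neurons; it is infinite when there is a cycle. The following is our main result.

\begin{theorem}\label{thm:main}
In discrete and in continuous time, and for all values of the weights:
\begin{enumerate}
\item two networks are equivalent if and only if their cores are isomorphic;
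\item among the networks equivalent to $G$, the core of $G$ has at once the fewest neurons, the fewest arcs and the least depth;
\item a network has the fewest neurons in its equivalence class if and only if it is reduced, and such a network is unique up to isomorphism.
\end{enumerate}
For rational data, as in Proposition~\ref{prop:core}, equivalence and minimality are decidable in polynomial time.
\end{theorem}
\begin{proof}
Given $G$ and $G'$, let $G\sqcup G'$ be the network obtained by placing them side by side, with shared inputs and output $y-y'$. Write $N=N_{G\sqcup G'}$. By Theorem~\ref{thm:relations},
\begin{equation}\label{eq:test}
G\text{ and }G'\text{ are equivalent}\iff D=D'\text{ and the rows of }(C\mid-C')\text{ lie in }N.
\end{equation}

1. If the cores are isomorphic, the networks are equivalent by Propositions~\ref{prop:lift} and~\ref{prop:core}. For the converse we may assume that $G$ and $G'$ are reduced and equivalent. A vector of $N$ that is supported on one side is a relation between the neurons of a prime network, so it is zero by Theorem~\ref{thm:relations}. Hence $N$ has no silent neuron, and each of its parts has at most one neuron on each side.

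Call a neuron \emph{matched} if its part has two elements. Then $N$ has a basis of elementary vectors $e_i-\gamma_ie'_{\pi(i)}$, one for each matched neuron $i$ of $G$, and every vector of $N$ is supported on matched neurons. By~\eqref{eq:test}, every neuron with an arc to an output is matched. If $i$ is matched, equitability gives, for the corresponding rows,
\begin{equation}\label{eq:rows}
U_i=\gamma_iU'_{\pi(i)},\qquad (W_i\mid-\gamma_iW'_{\pi(i)})\in N.
\end{equation}
So all neurons with an arc to $i$ or to $\pi(i)$ are matched. Since all neurons are visible, all are matched.

Let $P$ have entries $P_{i\pi(i)}=\gamma_i$ and zeros elsewhere. Then $N=\{(c\mid-cP):c\in K^n\}$. Now~\eqref{eq:rows} says that $U=PU'$ and $WP=PW'$, and~\eqref{eq:test} says that $CP=C'$ and $D=D'$. Thus $P$ is an isomorphism.

2. Isomorphisms preserve the three quantities. By the first item, it suffices to show that passing to the core does not increase them. This is clear for the deletion of invisible neurons, and for the number of neurons. Every arc of $\hat G$ is the image of an arc of $G$, so the number of arcs does not increase. Finally, if $\bar W_{jk}\ne0$ and $P_{ij}\ne0$, then $(WP)_{ik}=P_{ij}\bar W_{jk}\ne0$, so $i$ receives an arc from part $k$. Every walk of $\hat G$ can thus be lifted to $G$, starting from its end.

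3. A network has as many neurons as its core exactly when it is reduced. The claim follows from the first two items.

The last statement follows from Proposition~\ref{prop:core} and~\eqref{eq:test}.
\end{proof}

For constant labels on an acyclic graph, the first item recovers the identifiability theorem for $\tanh$ of~\cite{VlB}. The theorem also compares different architectures. For instance, an equilibrium model is equivalent to some feedforward network, of any size, if and only if its core is acyclic. Likewise, no stack of linear filters and $\tanh$ layers reproduces exactly a recurrent network whose core has a cycle.

\section{Networks that do not start at rest}\label{sec:offsets}

In this section all networks are explicit. Arbitrary biases and initial states lead to a \emph{network with offsets},
\[
z=Wh+Ux+b,\qquad h=\tanh z,\qquad y=Ch+Dx+b_{\mathrm{out}},
\]
where the signals $b$ and $b_{\mathrm{out}}$ do not depend on the input. In discrete time they are arbitrary. In continuous time they are outputs of an autonomous finite-dimensional linear system; this includes constants and the free responses of the filters. The \emph{skeleton} is the network $(0,W,U,C,D)$.

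The point is that erasing the biases cannot destroy a relation.

\begin{lemma}\label{lem:erase}
Let $W,U,b$ be real, with $W$ acyclic, and define functions of $v$ by
\[
f=W\tanh f+Uv+b,\qquad f^0=W\tanh f^0+Uv.
\]
If $\ell$ is linear and $c\tanh f+\ell$ is constant, then $c\tanh f^0+\ell=0$.
\end{lemma}
\begin{proof}
Let $Z$ be the span described in Lemma~\ref{lem:key} for the functions $f_i$, so that $\ell=0$ and $c\in Z$. For each generator $g$ of $Z$ the function $gf$ is constant. The same lemma then gives $gU=0$ and $gW\in Z$. So $Z$ spans an equitable gain partition of the network with $a=0$ and constant labels $W,U$. By Theorem~\ref{thm:relations}, $Z\tanh f^0=0$.
\end{proof}

\begin{theorem}\label{thm:offsets}
If two networks with offsets have the same output for all inputs, then the cores of their skeletons are isomorphic. In particular, if the first skeleton is reduced and the second has no more neurons than the first, the skeletons are isomorphic.
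\end{theorem}
\begin{proof}
By Theorem~\ref{thm:main}, it suffices to show that the skeletons are equivalent. Place the two networks side by side, with output $y-y'$. In discrete time, unroll the result up to time $T$ and apply Lemma~\ref{lem:erase} to each coordinate of $y(T)-y'(T)$.

In continuous time, let $(c\mid u)$ be a row of $(C\mid-C'\mid D-D')$. Take a realization as in the proof of Lemma~\ref{lem:dyn}, with $a=0$ and $\Omega$ the whole space, and append to $\xi$ the state of the system that generates the offsets. The networks with offsets then correspond to some initial state $\xi_0$, and the skeletons to the initial state $0$. That proof, applied to the orbit of $\xi_0$, gives spaces $L$ and $Z$ satisfying~\eqref{eq:L} and~\eqref{eq:cZ}.

The functions $f^{\xi_0}(v,x)$ on $L\times\RR^m$ have bias $F\xi_0$, and erasing it gives $z(v,x)$. By Lemma~\ref{lem:erase}, $Zh(v,x)=0$ on $L\times\RR^m$. By~\eqref{eq:L}, the trajectories that start from $0$ stay in $L$. Along them $Zh=0$, and so $ch+ux=0$ by~\eqref{eq:cZ}.
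\end{proof}

Unless $\mathrm P=\mathrm{PSPACE}$, this necessary condition cannot be completed to an efficient criterion. The same construction shows why Theorem~\ref{thm:main} needs the inputs to range over an open set.

\begin{proposition}\label{prop:hard}
Deciding whether an Elman network with integer weights and zero biases has identically zero output is PSPACE-hard in each of the following settings:
\begin{enumerate}
\item the initial state is a given $0/1$ vector;
\item the initial state is $0$, and the inputs are restricted to the letters $(1,0)$ and $(0,1)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Given a Boolean circuit $\Phi:\{0,1\}^k\to\{0,1\}^k$ and a word $w$, it is PSPACE-hard to decide whether the first bit of $\Phi^j(w)$ is $0$ for all $j\ge1$: take for $\Phi$ the step of a space-bounded Turing machine. Encoding each bit by itself and its complement, we make the circuit monotone and free of constants.

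Represent false by $0$ and true by any positive number. For $\alpha,\beta\ge0$, copy and disjunction are computed by $\tanh\alpha$ and $\tanh(\alpha+\beta)$. Conjunction is computed by applying $\tanh$ to
\[
\tanh\alpha+\tanh\beta-\tanh(\alpha+\beta)=\tanh\alpha\,\tanh\beta\,\tanh(\alpha+\beta).
\]
Pad with copies to obtain a layered network, and copy its last layer into its first. Let the output be the neuron of the first layer that holds the first bit. Each layer of this ring carries an independent computation, and a computation that is all zero remains so.

For the first setting, start with the encoding of $w$ in the first layer and zeros elsewhere. For the second, read the letter with two more neurons in the first layer, and modify the monotone circuit so that it applies $\Phi$ on the first letter and returns the encoding of $\Phi(w)$ on the second. In both settings, at times $t\geq 1$ the first layer encodes either nothing or an iterate $\Phi^j(w)$ with $j\ge1$, and every such iterate occurs for some input.
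\end{proof}

\section{Application: recurrent and equilibrium models}

We return to the models of Example~\ref{ex:models}, whose \emph{weights} $(a,W_0,U_0,C_0,D)$ are real.

\begin{corollary}\label{cor:models}
For networks of the form $(a,\kappa W_0,U_0,\kappa'C_0,D)$ with $\kappa,\kappa'\ne0$, the core has the same form, and isomorphisms between reduced networks are signed permutations. Whether two sets of weights are equivalent depends neither on $\kappa,\kappa'$ nor on the kind of time, as long as they define networks.
\end{corollary}
\begin{proof}
Suppose that the matrix $P$ in Algorithm~\ref{alg:core} is real. Two non-zero rows of $(U_0\mid\kappa W_0P)$ differ by a gain $\gamma$ exactly when $\gamma=\pm1$ and the rows of $(U_0\mid W_0P)$ differ by $\gamma$. By induction, $P$ is real throughout and depends only on $(a,W_0,U_0)$. Apply this to $G$, and to $G\sqcup G'$ together with~\eqref{eq:test}. If $P$ is an isomorphism between reduced networks, the rows of $(I\mid-P)$ lie in $N_{G\sqcup G'}$, which has no silent neurons; so its gains are $\pm1$.
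\end{proof}

Thus two equilibrium models that compute the same function remain equivalent when they are run as Elman networks or as firing-rate networks. The next consequence concerns learning from finitely many examples.

\begin{corollary}\label{cor:sample}
Let $r=n(n+m+2)+m$. Almost every choice of $2r+1$ input sequences of length $2n$ has the following property: any two scalar-output Elman networks at rest, with at most $n$ neurons, whose last outputs $y(2n)$ agree on these sequences have isomorphic cores.
\end{corollary}
\begin{proof}
Add isolated neurons so that both networks have $n$ neurons, and hence $r$ real parameters. We use a theorem of Sontag~\cite{SonE}: if $\phi(\theta,\lambda)$ is real analytic on $\RR^r\times\RR^d$, then for almost all $\lambda_1,\dots,\lambda_{2r+1}$, any two parameters $\theta,\theta'$ that give the same values at all the $\lambda_k$ give the same values everywhere. So $y(2n)=y'(2n)$ for all inputs.

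In $G\sqcup G'$, let $Z_t$ be the real span of the real elementary vectors $g$ with $gz(t)=0$; thus $Z_0=\RR^{2n}$. By Lemma~\ref{lem:key}, $ch(t)+ux(t)=0$ for real $c,u$ and $t\ge1$ if and only if $u=0$ and $c\in Z_t$. Hence $gz(t+1)=0$ if and only if $gU_0=0$ and $gW_0\in Z_t$. By the proof of Corollary~\ref{cor:models}, $Z_t$ spans the space $N_t$ of Lemma~\ref{lem:coarsest}. Taking $t=2n$, we obtain the right-hand side of~\eqref{eq:test}.
\end{proof}

In particular, Algorithm~\ref{alg:core} turns every overparameterized student in this class that fits the examples into the core of the teacher. Finally, we treat Elman networks as they are usually run, with biases and a prescribed initial state.

\begin{corollary}\label{cor:elman}
Let $G$ be an Elman network with arbitrary biases and initial state.
\begin{enumerate}
\item If its skeleton is reduced, then every Elman network with no more neurons that computes the same map, from some initial state, has the same weight matrices and biases up to a signed permutation.
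\item The skeleton is reduced if every neuron lies on a path from an input to an output, and no non-empty signed sum of non-zero entries of $(U_0\mid W_0)$, taken at distinct positions, vanishes. On any such wiring diagram this holds for almost all weights.
\end{enumerate}
\end{corollary}
\begin{proof}
1. By Theorem~\ref{thm:offsets} and Corollary~\ref{cor:models}, we may assume that the two networks have the same skeleton. It remains to compare the biases. In the skeleton, an identity $z_i(t)=0$ or $z_i(t)=\pm z_j(t)$, with $i\ne j$, implies the same identity at all earlier times. By Theorem~\ref{thm:relations} it cannot hold at all times. So there is a $t_0$ such that no such identity holds for $t\ge t_0$.

Let $f(t)$ and $f'(t)$ be the pre-activations of the two networks, with $t\ge t_0$. Apply Lemma~\ref{lem:erase} to the two networks unrolled side by side. It shows that none of these $2n$ functions is constant, and that the only possible coincidences up to sign are $f_j(t)=f'_j(t)$. By Lemma~\ref{lem:key}, if $c(s(t)-s'(t))$ is constant and $c_j\ne0$, then $f_j(t)=f'_j(t)$.

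This applies to the rows of $C_0$. It also applies to the $i$-th row of $W_0$ whenever $f_i(t+1)=f'_i(t+1)$. By induction on the distance to an output, $f(t)=f'(t)$ for all $t\ge t_0$. Subtracting the equations at time $t_0+1$ gives $b=b'$.

2. Consider the signatures with respect to $N_G$ in the skeleton. A neuron that receives an arc from an input, or from a non-silent neuron, has a non-empty signed sum in its signature, so it is not silent. By induction along paths, no neuron is silent. If two neurons were in the same part, comparing their signatures would produce a vanishing signed sum. Hence $N_G=0$.
\end{proof}

\section{Conclusions}

For $\tanh$ networks started at rest, the visible part of the minimum base is a complete invariant of the input--output map, whatever the graph, the filters and the weights. Fibrations and the deletion of invisible neurons therefore achieve all the lossless compression that is possible. For other initial states the map still determines the core of the skeleton, while exact equivalence is PSPACE-hard. Our arguments do not cover multiplicative gates, as in LSTMs, or activations other than $\tanh$ and its affine variants. They also give no quantitative bound for networks that are only approximately equivalent; the approximate fibrations of~\cite{BVM} are a natural starting point for that question.

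\begin{thebibliography}{99}\small
\bibitem{Kal} R.~E. Kalman, ``Mathematical description of linear dynamical systems,'' \emph{J. SIAM Control}, vol.~1, 1963.
\bibitem{Sus} H.~J. Sussmann, ``Uniqueness of the weights for minimal feedforward nets with a given input-output map,'' \emph{Neural Networks}, vol.~5, 1992.
\bibitem{Fef} C.~Fefferman, ``Reconstructing a neural net from its output,'' \emph{Rev. Mat. Iberoamericana}, vol.~10, 1994.
\bibitem{VlB} V.~Vla\v{c}i\'c and H.~B\"olcskei, ``Affine symmetries and neural network identifiability,'' \emph{Adv. Math.}, vol.~376, 2021; arXiv:2006.11727.
\bibitem{Far} M.~Farrugia-Roberts, ``Functional equivalence and path connectivity of reducible hyperbolic tangent networks,'' in \emph{NeurIPS}, 2023; arXiv:2305.05089.
\bibitem{GrT} P.~Grohs and M.~Tr\"odler, ``Full rank and stable sampling of $\tanh$ networks,'' arXiv:2611.25867, 2026.
\bibitem{AlS1} F.~Albertini and E.~D. Sontag, ``For neural networks, function determines form,'' \emph{Neural Networks}, vol.~6, pp.~975--990, 1993.
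\bibitem{AlS2} F.~Albertini and E.~D. Sontag, ``Uniqueness of weights for recurrent nets,'' in \emph{Proc. MTNS}, 1993.
\bibitem{SonS} E.~D. Sontag, ``Recurrent neural networks: some systems-theoretic aspects,'' in \emph{Dealing with Complexity: A Neural Networks Approach}. Springer, 1998.
\bibitem{DeP} T.~Defourneau and M.~Petreczky, ``Realization theory of recurrent neural networks and rational systems,'' in \emph{Proc. IEEE CDC}, 2019.
\bibitem{GDHP} M.~Gonzalez, T.~Defourneau, H.~Hajri, and M.~Petreczky, ``Realization theory of recurrent neural ODEs using polynomial system embeddings,'' \emph{Systems \& Control Letters}, vol.~173, 2023.
\bibitem{GrO} L.~Grigoryeva and J.-P. Ortega, ``Dimension reduction in recurrent networks by canonicalization,'' \emph{J. Geom. Mech.}, vol.~13, 2021.
\bibitem{BoC} S.~Boyd and L.~O. Chua, ``Uniqueness of circuits and systems containing one nonlinearity,'' \emph{IEEE Trans. Automat. Control}, vol.~30, 1985.
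\bibitem{BKK} S.~Bai, J.~Z. Kolter, and V.~Koltun, ``Deep equilibrium models,'' in \emph{NeurIPS}, 2019.
\bibitem{CGMMK} Y.~Chen, S.~Gilroy, A.~Maletti, J.~May, and K.~Knight, ``Recurrent neural networks as weighted language recognizers,'' in \emph{NAACL}, 2018.
\bibitem{BVM} P.~Boldi, O.~M. Velarde, and H.~A. Makse, ``M-fibration theory with applications to weighted graphs,'' arXiv:2608.25598, 2026.
\bibitem{BoV} P.~Boldi and S.~Vigna, ``Fibrations of graphs,'' \emph{Discrete Math.}, vol.~243, 2002.
\bibitem{AgD} M.~Aguiar and A.~Dias, ``Synchrony and antisynchrony in weighted networks,'' \emph{SIAM J. Appl. Dyn. Syst.}, vol.~20, 2021.
\bibitem{LeS} C.~E. Leiserson and J.~B. Saxe, ``Retiming synchronous circuitry,'' \emph{Algorithmica}, vol.~6, 1991.
\bibitem{GoS} M.~Golubitsky and I.~Stewart, ``Nonlinear dynamics of networks: the groupoid formalism,'' \emph{Bull. Amer. Math. Soc.}, vol.~43, 2006.
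\bibitem{Ax} J.~Ax, ``On Schanuel's conjectures,'' \emph{Ann. of Math.}, vol.~93, pp.~252--268, 1971.
\bibitem{Jur} V.~Jurdjevic, \emph{Geometric Control Theory}. Cambridge University Press, 1997.
\bibitem{ASM} F.~Albertini, E.~D. Sontag, and V.~Maillot, ``Uniqueness of weights for neural networks,'' in \emph{Artificial Neural Networks for Speech and Vision}, pp.~113--125, 1993.
\bibitem{SonE} E.~D. Sontag, ``For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification,'' \emph{J. Nonlinear Sci.}, vol.~12, 2002.
\end{thebibliography}

\end{document}
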